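# Optimal Moduli for Number Theoretic RIP Matrices and Their Fourier Sampling Requirements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Iwen's Restricted Isometry Property (RIP) matrices sample a periodic function on equispaced grids of prime sizes. We ask whether other moduli would do better. We allow any union of equispaced grids through the origin, whose sizes may share factors, and we count repeated points once. For bandwidth $N$ and tolerance $\mu$, put $Q=\mu^{-1}\ln N$ and $t=\ln N/\ln Q$. As $\mu\to0$ and $t\to\infty$, the least number of such samples that can be weighted to give a RIP($N,k,\epsilon$) matrix with unit columns, where $\mu=\epsilon/(k-1)$, is asymptotic to $Q^2/(2\ln Q)$. The primes are therefore optimal, leading constant included. In the same limit, a quarter as many samples are necessary and sufficient for an arbitrary algorithm to estimate every Fourier coefficient to within $\mu$ times the coefficients' $\ell^1$ norm. If $t$ instead tends to a non-integer $\tau>2$, then products of two primes reach coherence $\mu$ with fewer samples than any pairwise coprime moduli. We find the best possible saving to leading order for large $\tau$.**

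***Index Terms*—Compressed sensing, Fourier transforms, Multirate sampling, Number theory, Lower bounds**

## I. Introduction

The RIP matrices of Iwen [1] have one row for each residue class modulo each prime in a list. Applying one to a vector of Fourier coefficients requires only short FFTs, on grids whose sizes are those primes. With $Q$ and $t$ as above, a suitable list gives coherence $\mu$ using about $Q^2/(2\ln Q)$ samples.

A grid of any size computes residue class sums, so it is natural to ask whether primes are the right moduli. They appear wasteful. The construction uses about $Q/\ln Q$ moduli, but must go up to $Q$ to find that many primes. Composite numbers are $\ln Q$ times more plentiful, and their grids overlap. DeVore's matrices [2], which lack this Fourier structure, are smaller by a factor of that order.

Earlier lower bounds do not decide the question. The near-optimality claimed in [1] rests on Chandar's bound for binary matrices [3], and holds only up to logarithmic factors. The closest work is that of Bailey, Iwen and Spencer [4], who optimized over equally weighted, pairwise coprime moduli and proved lower bounds for that class. Coprimality gives each modulus a prime factor of its own, so it excludes the possible saving from the outset. For unrestricted matrices, Alon's bound [5] has order $\mu^{-2}\ln N/\ln(1/\mu)$, and Li and Nakos [6] reach coherence $\mu$ with $O(\mu^{-2}\ln N)$ freely placed Fourier samples.

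We treat all unions of grids through the origin. When $\mu\to0$ and $t\to\infty$, we show that no choice of moduli or of sample weights gives a unit-column RIP matrix with asymptotically fewer samples than the primes. In the same limit we find the exact asymptotic cost of estimating every coefficient by an arbitrary algorithm. This lower bound applies in particular to the $\ell^\infty/\ell^1$ guarantee of [6].

When $t$ tends to a finite limit $\tau>2$, coherence $\mu$ still costs a number of samples of order $\mu^{-2}\ln(1/\mu)$, but the constant changes. Measure the cost in units of $\frac12\mu^{-2}\ln(1/\mu)$, and let $\tau$ be a non-integer. The best pairwise coprime design then costs $\lfloor\tau\rfloor^2$. The best design overall costs strictly less, namely $\lfloor\tau\rfloor^2-\frac43+O(1/\tau)$.

Section II states the design problems. Section III contains the main tool, a short list of integers whose divisors include all the moduli of a given design. Section IV deduces the sampling bounds, and Section IV-A treats finite $\tau$. Section V closes with a consequence for fingerprinting.

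## II. Preliminaries

Write $e(\theta)=e^{2\pi \mathbf{i}\theta}$. Our signals are
$$f(\theta)=\sum_{n=0}^{N-1}x_ne(n\theta),\qquad\theta\in\mathbb R/\mathbb Z,\quad x\in\mathbb C^N.$$
A *multirate set* $\mathcal X$ is a finite union of grids $\{a/d:0\le a<d\}$. Let $D$ be the set of denominators of its points in lowest terms. Then $D$ is *divisor-closed*, meaning that it contains all divisors of its elements. With $\varphi$ denoting Euler's function,
$$|\mathcal X|=\sum_{d\in D}\varphi(d)\ \ge\ \max D. \tag{1}$$
We consider three design problems.

*Coherence.* Choose weights $w_d\ge0$ on $D$ with sum $1$. The *residue matrix* $\mathcal M$ has a row for each residue class of each modulus $d$ with $w_d>0$. That row equals $\sqrt{w_d}$ on its class and $0$ elsewhere. The vector $\mathcal Mx$ is obtained from the samples by one FFT per modulus. The columns are unit vectors, and the *coherence*, or largest inner product of two of them, is
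$$\max_{0<n<N}\ \sum_{d\mid n}w_d.$$
Let $m_{\rm coh}(N,\mu)$ be the least $|\mathcal X|$ for which this can be at most $\mu$.

*Restricted isometry.* Let $k\ge2$ and $0<\epsilon<1$. A matrix $\mathcal A$ has RIP($N,k,\epsilon$) if $\big|\|\mathcal Ax\|_2^2-\|x\|_2^2\big|\le\epsilon\|x\|_2^2$ whenever $x$ has at most $k$ nonzero entries. Let $m_{\rm RIP}(N,k,\epsilon)$ be the least $|\mathcal X|$ for which there are weights $u_\theta\ge0$ with sum $1$ such that
$$\mathcal A=\big(\sqrt{u_\theta}\,e(n\theta)\big)_{\theta\in\mathcal X,\ 0\le n<N}$$
has RIP($N,k,\epsilon$).

*Estimation.* A *$\mu$-estimator* is any map from the samples to vectors $\tilde x$ such that $\|\tilde x-x\|_\infty\le\mu\|x\|_1$ for all $x$. Let $m_{\rm est}(N,\mu)$ be the least $|\mathcal X|$ admitting one.

These quantities satisfy
$$m_{\rm RIP}(N,k,\epsilon)\le m_{\rm coh}\Big(N,\frac{\epsilon}{k-1}\Big),\qquad m_{\rm est}(N,\mu)\le m_{\rm coh}(N,2\mu). \tag{2}$$
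For the first inequality, the weights $u_\theta=\sum_{d:\,d\theta=0}w_d/d$ give $\mathcal A^*\mathcal A=\mathcal M^*\mathcal M$, and Gershgorin's theorem applies as in [1], [2]. For the second, the entries of $\mathcal M^*\mathcal M-I$ lie in $[0,2\mu]$, so we may take $\tilde x_n=(\mathcal M^*\mathcal Mx)_n-\mu f(0)$.

Throughout,
$$Q=\frac{\ln N}{\mu},\qquad t=\frac{\ln N}{\ln Q}.$$
The construction of [1] gives
$$m_{\rm coh}(N,\mu)\le(1+o(1))\frac{Q^2}{2\ln Q}\qquad(Q\to\infty). \tag{3}$$
Indeed, fix $\eta>0$ and give equal weights to the primes in $(Q/\ln Q,(1+\eta)Q]$. There are $(1+\eta+o(1))t/\mu$ of them, and at most $(1+o(1))t$ divide any positive $n<N$. Their sum is asymptotic to $(1+\eta)^2Q^2/(2\ln Q)$.

The letter $p$ denotes a prime and $q$ a prime power. We put $\ell(y)=\operatorname{lcm}(1,\dots,\lfloor y\rfloor)$ and $y_+=\max(y,0)$. We freely use the Prime Number Theorem, Mertens' estimate for $\sum1/p$, and the following standard facts [7]:
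$$\ln\ell(y)\le2y,\qquad\sum_{q\le y}\ln q\sim y,\qquad\varphi(d)=d^{1-o(1)}.$$
Constants implied by $O(\cdot)$ are absolute unless a subscript says otherwise. Section IV-A also uses the theorem of Kővári, Sós and Turán [8].

**Theorem 1.** *Let a bipartite graph have parts of sizes $X_1$ and $X_2$. If no $\sigma_1$ vertices of the first part have $\sigma_2$ common neighbors, then it has at most $\sigma_2^{1/\sigma_1}X_1X_2^{1-1/\sigma_1}+\sigma_1X_2$ edges.*

## III. Deterministic Divisor Cover Construction

Let $D$ be finite and divisor-closed. We want a short list of integers, none too large, such that every $d\in D$ divides one of them. Choose parameters with $L$ sufficiently large and
$$\max D\le e^{2L},\qquad s\ge L^{-1/2},\qquad b_1\ge sL. \tag{4}$$
For $i\ge2$ set $b_i=s(Li^{-3/2}+\ln L)$.

We build a rooted tree whose vertices $v$ carry integer labels $n(v)$. The root has label $\ell(sL)$, and every $d\in D$ starts there. At a vertex $v$ of depth $i-1$ we proceed as follows.

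1. Each $d$ present that divides $n(v)$ *stops* at $v$. Each other $d$ *requests* the largest prime power that divides $d$ but not $n(v)$.
2. List the distinct requests in increasing order and cut the list into consecutive *blocks*. A block is closed as soon as the sum of the logarithms of its members reaches $b_i$. Only the last block can fail to reach $b_i$, and it is then called *short*.
3. Each block $B$ gives a child, labeled by the least common multiple of $n(v)$ and the members of $B$. Each $d$ that has not stopped moves to the child whose block contains its request.

The successive requests of $d$ satisfy $q_1>q_2>\dots>sL$. Each is the full power of its prime in $d$, so they are pairwise coprime. The following observation is immediate from step 1.

$(*)$ *A divisor of $d$ that is divisible by $q_1\cdots q_i$ makes the same first $i$ requests as $d$.*

Suppose that the path to $v$ uses blocks $B_1,\dots,B_r$, and put $j_i=\lfloor\ln\min B_i\rfloor$. We call $(j_1,\dots,j_r)$ the *type* of $v$ and $J=j_1+\dots+j_r$ its *level*. Let $\lambda_r=\min(\sqrt r,\ln L)$.

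**Lemma 1.** *There is an absolute constant $C$ such that the following hold under (4).*

*(a) Every label satisfies $\ln n(v)\le b_1+8sL+2\ln\max D$.*

*(b) Let $v$ have depth $r\ge1$ and level $J$. At least $|B_r|$ elements of $D$ stop at $v$. If $d$ stops there after requests $q_1,\dots,q_r$, and $d=aq_1\cdots q_r$, then $\varphi(d)\ge2^{-r}\varphi(a)e^J$.*

*(c) The number of vertices of depth $r\ge1$ and level $J$ is at most*
$$\Big(\frac{C}{s\lambda_r}\Big)^r\frac{e^J}{L}.$$
*If $r\le4$, at most $Ce^J/(sL)^r$ of them have any one type.*

*Proof:*

We first show that
$$\max B_{i+1}<\min B_i. \tag{5}$$
Let $q\in B_{i+1}$ be requested by an element whose earlier requests were $q_1,\dots,q_i$. By $(*)$, the element $q_1\cdots q_{i-1}q$ of $D$ requests $q_1,\dots,q_{i-1}$ and then $q$. So $q$ is in the list from which $B_i$ was cut. Since $q<q_i$ and $q\notin B_i$, we have $q<\min B_i$.

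All requests exceed $sL\ge\sqrt L$, so every depth $r$ is at most $4L/\ln L$. Hence $\sum_{i=2}^rb_i\le6sL$. The root contributes at most $2sL$ to $\ln n(v)$, and $B_i$ contributes at most $b_i+\ln\max B_i$. By (5),
$$\prod_{i\le r}\max B_i\le\max B_1\prod_{i<r}\min B_i\le(\max D)^2.$$
This proves (a).

For each $q\in B_r$, some element reaches $v$ with last request $q$. By $(*)$, the product of its first $r$ requests stops at $v$. Different $q$ give different products. The inequality in (b) follows from the coprimality of $a,q_1,\dots,q_r$ and from $\varphi(q_i)\ge q_i/2\ge e^{j_i}/2$.

For (c), consider the children of a fixed vertex that have $j_i=j$. All but the last come from blocks that lie below $e^{j+1}$ and are not short. There are therefore at most $1+O(e^j/b_i)$ of them. If there are any, then $e^{j+1}>sL$, so their number is $O(e^j/\min(b_i,sL))$. For $i\le r$,
$$\min(b_i,sL)\ge\frac s2\big(Lr^{-3/2}+\ln L\big)\ge\frac{s\lambda_r(L+r^2)}{2r^2}.$$
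Thus, for an absolute constant $C'$, the number of vertices of any one type is at most
$$e^J\Big(\frac{C'r^2}{s\lambda_r(L+r^2)}\Big)^r. \tag{6}$$
This gives the claim for $r\le4$.

By (5), a type is a partition of $J\le2L$ into $r$ positive parts. Adding $r-i$ to the $i$th part makes the parts distinct. Hence the number of types is at most
$$\frac1{r!}\binom{J+r(r-1)/2-1}{r-1}\le\frac{(2L+r^2)^{r-1}}{r!\,(r-1)!}.$$
Multiplying by (6) and using $r^r\le e^rr!$ proves (c). □

The tree shows that covering all of $D$ costs asymptotically no more than covering the primes of a design of the same size. It also gives a signed cover in which every $d$ is counted exactly once.

**Theorem 2.** *Let $P\to\infty$ and $\ln M/\ln P\to\infty$. Let $D$ be a divisor-closed set satisfying either*
$$\text{(A)}\ \ \sum_{d\in D}\varphi(d)\le\frac{P^2}{2\ln P}\qquad\text{or}\qquad\text{(B)}\ \ \max D\le P.$$
*Then the following hold uniformly in $D$.*

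*(i) There is a list of at most $2+(1+o(1))P/\ln M$ integers in $[1,M]$ such that every $d\in D$ divides one of them.*

*(ii) There are integers $\nu_n$, $1\le n\le M$, with*
$$\sum_{n:\ d\mid n}\nu_n=1\quad\text{for all }d\in D,\qquad\sum_n|\nu_n|\le3+(2+o(1))\frac{P}{\ln M}.$$

*Proof:*

Fix $\gamma\in(0,1/10)$. Build the tree with $L=\ln P$, $s=\gamma\ln M/L$ and $b_1=(1-9\gamma)\ln M$. In both cases $\max D\le P^2$, and $s\to\infty$. By Lemma 1(a), all labels are eventually at most $M$. Let $T_r$ be the number of vertices of depth $r$. We claim that
$$T_1\le1+(1+o(1))\frac{P}{b_1},\qquad\sum_{r\ge2}2^rT_r=o\Big(\frac P{\ln M}\Big). \tag{7}$$

For the first bound it suffices to show that $\sum_{q\in D}\ln q\le(1+o(1))P$. This is clear in case (B). In case (A),
$$\sum_{q\in D}\ln q\le\frac LP\sum_{d\in D}\varphi(d)+\sum_q\Big(\ln q-\frac{L\varphi(q)}P\Big)_+.$$
The first term is at most $P/2$. Only $q\le3P$ contribute to the second, and proper prime powers contribute $o(P)$. The primes contribute at most
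$$\sum_{p\le3P}\big(L(1-p/P)_++3\big)=\big(\tfrac12+o(1)\big)P.$$

We turn to the second bound in (7). In case (B) every level has $e^J\le P$. Lemma 1(c) then gives $T_r\le2(C/s)^rP/L$, which suffices because $sL=\gamma\ln M$ and $s\to\infty$.

In case (A), put $m=P^2/(2L)$. By Lemma 1(b), at most $2^rme^{-J}$ vertices have depth $r$ and level $J$. We combine this with Lemma 1(c) using
$$\sum_J\min(Ue^J,Ve^{-J})\le4\sqrt{UV}. \tag{8}$$
The result is $T_r\le4(2C/s)^{r/2}P/L$. Hence
$$\sum_{r\ge3}2^rT_r=O(s^{-3/2}P/L)=o(P/\ln M).$$

Depth two needs a separate count. A block $B_2$ that is not short has at least $b_2/(2L)\ge s/6$ members. By Lemma 1(b), there are $O(me^{-J}/s)$ vertices of level $J$ with such a block. By Lemma 1(c) and (8), there are $O(s^{-3/2}P/L)$ in all.

Each vertex of depth one has at most one child with a short block. If that child has level $J$, the level $J'$ of its parent satisfies $e^{J'}\le e^{J+1}/(sL)$. So there are $O(e^J/(sL)^2)$ such children of level $J$, and also at most $4me^{-J}$. By (8), their total number is
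$$O\Big(\frac{\sqrt m}{sL}\Big)=O\Big(\frac{P}{\gamma\sqrt L\,\ln M}\Big).$$
This completes the proof of (7). Every $d$ divides the label of the vertex where it stops, and $\gamma$ is arbitrary, so (i) follows.

For (ii), let $\chi_n(d)$ be $1$ if $d\mid n$ and $0$ otherwise. Note that $\chi_n\chi_{n'}=\chi_{\gcd(n,n')}$. Among the elements present at a vertex $v'$, those that move to the child with block $B$ have the indicator function
$$\chi_{\operatorname{lcm}(n(v'),\,\ell(\max B))}-\chi_{\operatorname{lcm}(n(v'),\,\ell(\min B-1))}.$$
On $D$, the indicator of stopping at a vertex $v$ of depth $r$ is therefore $\chi_{n(v)}$ times $r$ such differences. This product expands into $2^r$ terms $\pm\chi_n$, each with $n\mid n(v)$ and hence $n\le M$. Summing over $v$ writes the constant function $1$ on $D$ as $\sum_n\nu_n\chi_n$, with $\sum_n|\nu_n|\le\sum_{r\ge0}2^rT_r$. Now apply (7). □

## IV. The Fourier Sampling Bounds

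To apply Theorem 2 we reduce both the RIP and estimation to bounds on divisor sums.

**Lemma 2.** *Suppose that the weights $u_\theta$ give RIP($N,k,\epsilon$), and put $\mu=\epsilon/(k-1)$. Let $\alpha_d$ be the total weight of the points with denominator $d$. If $H,n$ are positive integers with $kHn\le N$, then*
$$\sum_{d\mid n}\alpha_d\le\mu+\frac1H.$$

*Proof:*

Let $g(n)=\sum_\theta u_\theta e(n\theta)$, and let $(i,i')$ be a uniformly random ordered pair of distinct elements of $\{0,\dots,k-1\}$. If $0<(k-1)n'<N$, the normalized indicator $x$ of $\{0,n',\dots,(k-1)n'\}$ satisfies
$$\|\mathcal Ax\|_2^2=1+(k-1)\,\mathbb E\,g((i-i')n').$$
Hence $\mathbb E\,g((i-i')n')\le\mu$. By symmetry the same holds for $-n'$.

Now take $j,j'$ uniform in $\{1,\dots,H\}$, independent of each other and of $(i,i')$. They are equal with probability $1/H$, so
$$\mu+\frac1H\ge\mathbb E\,g\big((i-i')(j-j')n\big)=\sum_\theta u_\theta\,\mathbb E_{i,i'}\big|\mathbb E_j\,e((i-i')jn\theta)\big|^2.$$
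All terms on the right are nonnegative, and those with $n\theta=0$ sum to $\sum_{d\mid n}\alpha_d$. □

The next proof starts with the standard duality that replaces an arbitrary estimator by a linear one. Compare the treatment of point queries in [9].

**Lemma 3.** *Suppose that $|\mathcal X|=m$, $N\ge m^3$ and $\mu\le1$. If $\mathcal X$ admits a $\mu$-estimator, then there are complex numbers $\alpha_d$, $d\in D$, with $|\sum_d\alpha_d|\ge1-\mu$ and*
$$\Big|\sum_{d\mid n}\alpha_d\Big|\le\mu+\frac{2m^2}H$$
*for all positive integers $H,n$ with $Hn<N$.*

*Proof:*

The estimator must return $0$ when all samples vanish. Thus $|x_0|\le\mu\|x\|_1$ on the kernel of the sampling map. By the Hahn–Banach theorem, $x\mapsto x_0$ agrees on this kernel with a functional whose coefficients have modulus at most $\mu$. The difference of the two functionals is a linear combination of samples. So there is a function $g(n)=\sum_{\theta\in\mathcal X}u_\theta e(n\theta)$, now with complex $u_\theta$, such that
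$$|g(0)-1|\le\mu,\qquad|g(n)|\le\mu\quad(0<n<N).$$

The average of $e(n\xi)$ over $H$ consecutive integers $n$ has modulus at most $1/(2H\operatorname{dist}(\xi,\mathbb Z))$. By (1), distinct points of $\mathcal X$ are at least $m^{-2}$ apart. Let $V=\max|u_\theta|$ be attained at $\theta_0$. Averaging $g(n)e(-n\theta_0)$ over $0\le n<N$ gives $V\le2+Vm^3/(2N)$, so $V\le4$.

Let $\alpha_d$ be the sum of the $u_\theta$ with denominator $d$, so that $\sum_d\alpha_d=g(0)$. Average $g(jn)$ over $1\le j\le H$. The points with $n\theta=0$ contribute $\sum_{d\mid n}\alpha_d$. Every other point has $\operatorname{dist}(n\theta,\mathbb Z)\ge1/m$ and contributes at most $2m/H$ in modulus. □

**Theorem 3.** *As $\mu\to0$ and $t\to\infty$, in any manner,*
$$m_{\rm coh}(N,\mu)\sim\frac{Q^2}{2\ln Q},\qquad m_{\rm RIP}(N,k,\epsilon)\sim\frac{Q^2}{2\ln Q},\qquad m_{\rm est}(N,\mu)\sim\frac{Q^2}{8\ln Q}.$$
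*In the second formula $k\ge2$, $0<\epsilon<1$ and $\mu=\epsilon/(k-1)$. Prime moduli attain all three.*

*Proof:*

The upper bounds follow from (2) and (3). For the lower bounds, fix $\kappa\in(0,1)$, put $P=\kappa Q$, and suppose that $|\mathcal X|\le P^2/(2\ln P)$ along some sequence of parameters. Set $H=\lceil Q^6\rceil$ and $M=N/Q^8$. Then $\ln M\sim\ln N$, so $P/\ln M\sim\kappa/\mu\to\infty$. Eventually $k\le Q$ and $N\ge|\mathcal X|^3$. Lemmas 2 and 3 thus apply to every $n\le M$, with error terms $O(Q^{-2})=o(\mu)$.

In the RIP case the $\alpha_d$ are nonnegative and sum to $1$. Summing Lemma 2 over the list in Theorem 2(i) gives $1\le\kappa+o(1)$, a contradiction. The bound for $m_{\rm coh}$ follows from (2) with $k=2$.

In the estimation case, Theorem 2(ii) and Lemma 3 give
$$1-\mu\le\Big|\sum_d\alpha_d\Big|=\Big|\sum_n\nu_n\sum_{d\mid n}\alpha_d\Big|\le2\kappa+o(1).$$
This is impossible for $\kappa<1/2$. □

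### A. Polynomial Bandwidth

Now let $\mu\to0$ and $t\to\tau\in(2,\infty)$, so that $N=\mu^{-\tau+o(1)}$. The condition $\tau>2$ ensures that the bound (3) is sublinear in $N$. Define $\Gamma$ by
$$m_{\rm coh}(N,\mu)=\frac\Gamma2\,\mu^{-2}\ln(1/\mu).$$
Define $\Gamma_{\rm cop}$ in the same way, allowing only designs whose moduli of positive weight are pairwise coprime.

**Theorem 4.** *Let $\mu\to0$ and $t\to\tau\in(2,\infty)$.*

*(a) We have $0<\liminf\Gamma\le\limsup\Gamma\le\tau^2$.*

*(b) If $\tau$ is not an integer and $h=\lfloor\tau\rfloor$, then $\Gamma_{\rm cop}\to h^2$, whereas*
$$\limsup\Gamma\le\Big(\frac1{h^2}+\frac4{3\tau^4}\Big)^{-1}<h^2.$$

*(c) For such $\tau$, both $\liminf\Gamma$ and $\limsup\Gamma$ are $h^2-\frac43+O(1/\tau)$.*

The saving in (b) approaches 25% as $\tau$ decreases to $2$. In proving (c) we view composite numbers as edges of a graph with a forbidden complete bipartite subgraph, an idea that goes back to Erdős [10].

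*Proof:*

Put $R=1/\mu$. A design of coherence at most $\mu$ amounts to weights $W_d\ge0$ with total at least $R$ and
$$\sum_{d\mid n}W_d\le1\qquad(0<n<N). \tag{9}$$
Let $z=\zeta R\ln R$ for a constant $\zeta>0$ chosen below, and let $L=\ln z$. Then $\ln N\sim\tau L$. Terms $o(1)$ may depend on $\tau$ and $\zeta$. We will use
$$\omega(\beta)=\frac{4\beta(1-\beta)}{\tau^2},\qquad\int_0^{1/2}\frac{\omega(\beta)^2}{\beta(1-\beta)}\,d\beta=\frac4{3\tau^4}. \tag{10}$$

*The construction.* Let $\tau$ be a non-integer and fix a small $\eta>0$. We use two families of moduli.

- The primes in $(z/L,z/h]$, each with weight $1/h$.
- The products $pp'$ of two primes with $p=z^\beta$, $\eta<\beta<\frac12-\eta$ and $z/L<pp'\le z\omega(\beta)$, with weight $4\ln p\ln p'/\ln^2N$.

For large $z$ we have $p<\sqrt z<p'<z/L$, so the three kinds of primes lie in disjoint ranges. Also $\tau'=\ln N/\ln(z/L)$ lies in $(h,h+1)$.

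Suppose that exactly $i$ primes of the first family divide a positive $n<N$. Then $i\le h$. If $i=h$, no modulus of the second family divides $n$, and (9) holds. Otherwise the second family contributes at most
$$\frac4{\ln^2N}\Big(\sum_{p\mid n}\ln p\Big)\Big(\sum_{p'\mid n}\ln p'\Big)\le\Big(1-\frac i{\tau'}\Big)^2,$$
where $p$ and $p'$ run over their respective ranges. The function $i/h+(1-i/\tau')^2$ is convex in $i$ and equals $1$ at $i=0$. At $i=h-1$ it is at most $1-1/h+4/(h+1)^2\le1$. This proves (9).

The first family has total weight asymptotic to $z/(h^2L)$, and its moduli have sum asymptotic to $z^2/(2h^2L)$. In the second family, each $p$ has asymptotically $z\omega(\beta)/(p(1-\beta)L)$ partners $p'$. The resulting moduli have weight asymptotic to $\omega(\beta)$ and average size asymptotic to $z\omega(\beta)/2$. By Mertens' estimate, the two families together satisfy
$$\sum W_d\sim\frac{A_\eta z}L,\qquad\sum d\sim\frac{A_\eta z^2}{2L},\qquad A_\eta=\frac1{h^2}+\int_\eta^{1/2-\eta}\frac{\omega(\beta)^2}{\beta(1-\beta)}\,d\beta.$$
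Taking $\zeta=(1+\eta)/A_\eta$ gives $\limsup\Gamma\le(1+\eta)^2/A_\eta$. Letting $\eta\to0$ proves the upper bounds in (b) and (c). The first family alone gives $\limsup\Gamma_{\rm cop}\le h^2$.

*Reduction for the lower bounds.* Take an optimal design with $m$ samples and total weight $R$. By (1) and (3), every $d\in D$ is less than $N$, so $W_d\le1$. The set $D'=\{d\in D:\varphi(d)<z\}$ is divisor-closed, and
$$R-\frac mz\le S:=\sum_{d\in D'}\Big(W_d-\frac{\varphi(d)}z\Big). \tag{11}$$
Suppose that, for every fixed $\zeta$,
$$R-\frac mz\le(A+o(1))\frac z{2L}, \tag{12}$$
with $A$ independent of $\zeta$. Choosing $\zeta=1/A$ then gives $\liminf\Gamma\ge1/A$.

The same reduction applies to an optimal pairwise coprime design. There $m=1+\sum(d-1)$, summed over the moduli, and those with $d-1\ge z$ contribute nothing positive to $R-m/z$. For non-integer $\tau$, any $h$ of the others have product less than $N$. So fewer than $h$ of them have weight above $1/h$. Assigning to each modulus $d>1$ one of its prime factors gives
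$$R-\frac mz\le h+1+\sum_p\Big(\frac1h-\frac{p-1}z\Big)_+\sim\frac z{2h^2L}. \tag{13}$$
This completes (b).

*Proof of (a).* The upper bound is (3). For the lower bound, build the tree of Section III on $D'$ with $s=(\tau-2)/10$ and $b_1=sL$. Since $\max D'\le z^{1+o(1)}$, all labels are less than $N$. By (9), the elements stopping at any one vertex have total weight at most $1$.

By Lemma 1(b), a vertex of depth $r$ has $e^J\le2^rz$. Hence Lemma 1(c) gives
$$S\le1+\frac{2z}L\sum_{r\ge1}\Big(\frac{2C}{s\lambda_r}\Big)^r. \tag{14}$$
Once $\ln L\ge4C/s$, all terms with $\sqrt r\ge4C/s$ are at most $2^{-r}$. The series is therefore $O_\tau(1)$, and (12) holds with a finite $A$.

*Proof of the lower bound in (c).* We may assume that $\tau$ exceeds a large absolute constant. Keep the same tree. Write $d\in D'$ as $d=ac$, where the *core* $c=q_1\cdots q_r$ is the product of its requests. We discard four classes, bounding the weight of each by the number of vertices where its elements stop.

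1. The elements with $r=0$ have total weight at most $1$.
2. Those with $r\ge1$ and $a>\sqrt L$ have $\varphi(a)\ge L^{1/4}$, so $e^J\le2^rz/L^{1/4}$. As in (14), their weight is $o(z/L)$.
3. Those with $r\ge5$ have weight $O(\tau^{-5}z/L)$, by the corresponding terms of (14).
4. Those with $2\le r\le4$ and $q_r\le z^{1/\tau^3}$ have $j_r\le L/\tau^3$. They use $O(L^{r-1}/\tau^3)$ types at each level. By Lemma 1(c), their weight is $O(\tau^{-5}z/L)$.

Group the remaining elements by core, and let $U_c$ be the weight of a group. By $(*)$, the core belongs to its own group, and the whole group stops at one vertex. The group contributes at most $U_c-\varphi(c)/z$ to $S$, and $c\le16z$. Every remaining $a$ divides $\ell(\sqrt L)=z^{o(1)}$. So (9) gives
$$\sum_{c\mid n}U_c\le1\qquad\text{whenever } 0<n\,\ell(\sqrt L)<N. \tag{15}$$

Among the cores with $r=1$, fewer than $h$ have $U_c>1/h$, by (15). Proper prime powers are negligible. As in (13), these cores contribute at most $(1+o(1))z/(2h^2L)$.

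Now let $2\le r\le4$. Fix an integer $j$, consider the cores with $e^{j-1}<q_r\le e^j$, and put $\beta=j/L$. Then $\tau^{-3}\le\beta\le\frac12+o(1)$. Regard $c$ as the edge $(q_r,c/q_r)$ of a bipartite graph whose parts are the positive integers up to $z^\beta$ and up to $44z^{1-\beta}$. Set
$$\sigma_1=\Big\lfloor\frac{\tau-1}{2\beta}\Big\rfloor,\qquad\sigma_2=\Big\lfloor\frac{\tau-1}{2(1-\beta)}\Big\rfloor.$$
Any $\sigma_1$ vertices of the first part and $\sigma_2$ of the second have product $O_\tau(z^{\tau-1})$. By (15), they cannot be completely joined by edges with $U_c>1/(\sigma_1\sigma_2)$. Theorem 1 shows that there are $O_\tau(z^{1-\delta})$ such edges, for some $\delta=\delta(\tau)>0$. Each has $U_c\le1$ and there are $O(L)$ values of $j$, so they contribute $o(z/L)$. Every other core satisfies
$$U_c\le\frac1{\sigma_1\sigma_2}=(1+O(1/\tau))\,\omega(\beta). \tag{16}$$

A core satisfying (16) contributes positively only if $\varphi(c)=O(z/\tau^2)$, and its vertex then has $e^J=O(z/\tau^2)$. By Lemma 1(c), those with $r=3$ or $4$ have total weight $O(\tau^{-5}z/L)$.

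For $r=2$, only $o(z/L)$ cores have a proper prime power as a factor, since both factors exceed $z^{1/\tau^3}$. For the rest, fix the smaller prime $p$ and let $U$ be the bound in (16). Summing over the other prime gives at most
$$\sum_{p'}\Big(U-\frac{(p-1)(p'-1)}z\Big)_+\sim\frac{zU^2}{2p(1-\beta)L}.$$
By Mertens' estimate and (10), the sum over $p$ is at most
$$(1+O(1/\tau))\,\frac4{3\tau^4}\cdot\frac z{2L}.$$

Thus (12) holds with $A=h^{-2}+\frac43\tau^{-4}+O(\tau^{-5})$, for which $1/A=h^2-\frac43+O(1/\tau)$. □

## V. Conclusion

One can also charge a design for its largest modulus instead of its number of samples. This is the relevant cost in Karp–Rabin fingerprinting [11], where two integers are compared modulo a random prime. Case (B) of Theorem 2 shows that the primes are again asymptotically optimal.

**Corollary 1.** *Let $P$ be an integer, with $P/\ln N\to\infty$ and $\ln N/\ln P\to\infty$.*

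*(i) For every probability distribution on moduli $d\le P$, some positive $n<N$ has $\Pr[d\mid n]\ge(1-o(1))\ln N/P$.*

*(ii) A $\mu$-estimator that reads $f$ at all fractions with denominator at most $P$ must have $\mu\ge(\frac12-o(1))\ln N/P$.*

*Both bounds are attained using only the primes in $(P/\ln P,P]$.*

*Proof:*

Apply Theorem 2 with $D=\{1,\dots,P\}$ and $M=N/P^8$. Part (i) follows from a union bound over the list. For (ii) we may assume $\mu\le1$, and Lemma 3 with $H=P^6$ gives
$$1-\mu\le(2+o(1))\frac P{\ln N}\big(\mu+2P^{-2}\big).$$
The arguments for (2) and (3) show that both bounds are attained. □

In this range the fractions with prime denominator form a vanishing proportion of all fractions with denominator at most $P$, yet they give asymptotically the same worst-case accuracy.

Our lower bounds concern coherence, the RIP of a weighted sampling matrix, and entrywise estimation, all on unions of grids through the origin. They do not rule out weaker recovery guarantees from fewer such samples. Nor do they apply to other matrices, for which explicit RIP constructions with subquadratically many rows are known [12]. We have not determined whether $\Gamma$ converges for a fixed $\tau$, or its exact limit if it does.

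## References

[1] M. A. Iwen, "Simple deterministically constructible RIP matrices with sublinear Fourier sampling requirements," in *Conference on Information Sciences and Systems (CISS)*, 2009.

[2] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, vol. 23, 2007.

[3] V. Chandar, "A negative result concerning explicit matrices with the restricted isometry property," preprint, 2008.

[4] J. Bailey, M. A. Iwen, and C. V. Spencer, "On the design of deterministic matrices for fast recovery of Fourier compressible functions," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012. arXiv:1105.6138.

[5] N. Alon, "Perturbed identity matrices have high rank: proof and applications," *Combin. Probab. Comput.*, vol. 18, 2009.

[6] Y. Li and V. Nakos, "Deterministic sparse Fourier transform with an $\ell_\infty$ guarantee," in *Proc. ICALP*, 2020. arXiv:1903.00995.

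[7] H. L. Montgomery and R. C. Vaughan, *Multiplicative Number Theory I: Classical Theory*, Cambridge University Press, 2007.

[8] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, vol. 3, 1954.

[9] J. Nelson, H. L. Nguyen, and D. P. Woodruff, "On deterministic sketching and streaming for sparse recovery and norm estimation," *Linear Algebra Appl.*, vol. 441, 2014.

[10] P. Erdős, "On sequences of integers no one of which divides the product of two others and on some related problems," *Mitt. Forsch.-Inst. Math. Mech. Univ. Tomsk*, vol. 2, 1938.

[11] R. M. Karp and M. O. Rabin, "Efficient randomized pattern-matching algorithms," *IBM J. Res. Develop.*, vol. 31, 1987.

[12] C. Kümmerle and D. G. Mixon, "Explicit restricted isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475, 2026.
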